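\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\diam}{\operatorname{diam}}

\title{Density of discrete convex shapes\\ through exact representation of polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bogosel showed that the polygons generated by his finite difference scheme for the support function are dense among planar convex bodies. This note gives a simpler proof, which needs no error estimate. The scheme reproduces a convex polygon exactly whenever its normals are grid directions, no two of them consecutive. Density then follows by compactness, for all sufficiently fine grids and with approximating polygons that contain the body.
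\end{abstract}

\section{Introduction}

A numerical method for optimizing over convex sets searches a family of shapes described by finitely many parameters. For the search to be meaningful, these families must come arbitrarily close to every convex set as the number of parameters grows.

A planar convex body $K$, that is, a compact convex set with interior points, is conveniently described by its support function $\sigma_K(u)=\max_{x\in K}x\cdot u$. This function is continuous and, by the separation theorem,
\begin{equation}
K=\{x\in\mathbb R^2 : x\cdot u\le \sigma_K(u)\text{ for all unit vectors }u\};
\label{eq:sep}
\end{equation}
see \cite[Chapter 1]{schneider}. The support function is discretized by spectral truncation in \cite{AB} and by finite differences in \cite{steklov}. Bogosel \cite{bogosel} modified the finite differences so that $N$ linear inequalities force the resulting polygon to be convex. His approximation result \cite[Theorem 2.6]{bogosel} states that the corresponding classes $\mathcal K_N$ have a dense union for the Hausdorff distance. The result is recalled in \cite{BHM} and \cite{rieger26}, and we know of no proof other than the original one.

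That proof involves three sets: the body $K$, a circumscribed polygon, and the polygon that the scheme produces from samples of $\sigma_K$. A geometric lemma and a proposition show that the samples are admissible and locate the discrete vertices. A triangle estimate compares the circumscribed polygon with $K$, and the discrete polygon must then be compared with $K$ in turn. Here we circumscribe a polygon using only \emph{every second} grid direction. The two polygons then coincide, so the last comparison disappears and compactness can replace the triangle estimate.

The tools are classical. The linear inequalities are the consistency conditions for support data of Prince and Willsky \cite{PW}; see \cite{KKVW} for the earlier criterion of Rademacher. The formula for the side lengths of an equiangular polygon, and the formula for their midpoints (differentiated in time), appear in Gir\~ao's work on crystalline motion \cite[Section 2]{girao}. The compactness argument is standard, and a version of it is in the proof of \cite[Proposition 1]{HS}. Quantitative results on polytopes with prescribed normals are given in \cite{rieger17}. What this note adds is the observation that leaving out directions makes the scheme exact, and the proof of density that results.

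Section \ref{sec:main} recalls the scheme and contains the entire proof, in two steps:
\begin{itemize}
\item A convex polygon whose normals are non-consecutive grid directions belongs to $\mathcal K_N$. (Lemma \ref{lem:exact})
\item Such polygons approximate every convex body. (Theorem \ref{thm:dense})
\end{itemize}
Section \ref{sec:rate} is not needed for the theorem. It recovers, from the same lemma, the explicit error bound that appears inside the original proof.

\section{Discrete shapes and their density}
\label{sec:main}

\subsection{The discretization}

The following notation is used throughout.
\begin{itemize}
\item $N\ge5$, $h=2\pi/N$ and $\theta_j=jh$. Indices are read modulo $N$.
\item $\bo r_j=(\cos\theta_j,\sin\theta_j)$ and $\bo t_j=(-\sin\theta_j,\cos\theta_j)$. The vectors $\bo r_j$ are the \emph{grid directions}.
\item The \emph{normals} of a convex polygon are the outer unit normals of its sides.
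\item $d(x,K)$ is the distance from $x$ to $K$, and the Hausdorff distance is $d_H(K,L)=\max\{\max_{x\in K}d(x,L),\max_{x\in L}d(x,K)\}$.
\end{itemize}
The class $\mathcal K_N$ of \cite{bogosel} consists of the polygons $\bo A_0\dots\bo A_{N-1}$ given by
\begin{equation}
\bo A_j=p_j\bo r_j+\frac{p_{j+1}-p_{j-1}}{2\sin h}\,\bo t_j,
\label{eq:points}
\end{equation}
where the real parameters $p_0,\dots,p_{N-1}$ satisfy
\begin{equation}
p_{j+1}+p_{j-1}-2p_j\cos h\ge0\quad\text{for all }j.
\label{eq:constraint}
\end{equation}

\subsection{Exact representation of polygons}

\begin{lemma}
\label{lem:exact}
Let $Q$ be a convex polygon whose normals are grid directions, and let $p_j=\sigma_Q(\bo r_j)$.

1. The inequalities \eqref{eq:constraint} hold, and $\bo A_j$ is the midpoint of the side or vertex $F_j=\{x\in Q: x\cdot\bo r_j=p_j\}$.

2. If no two consecutive grid directions are both normals of $Q$, then $\bo A_0\dots\bo A_{N-1}=Q$. In particular, $Q\in\mathcal K_N$.
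\end{lemma}

\emph{Proof:} 1. Write $F_j=[U,V]$ with $V-U=\ell\,\bo t_j$ and $\ell\ge0$. No normal of $Q$ lies strictly between $\bo r_j$ and $\bo r_{j\pm1}$, so $V\in F_{j+1}$ and $U\in F_{j-1}$. Since $\bo r_{j\pm1}=\bo r_j\cos h\pm\bo t_j\sin h$, this reads
\[
p_{j+1}=p_j\cos h+(V\cdot\bo t_j)\sin h,\qquad
p_{j-1}=p_j\cos h-(U\cdot\bo t_j)\sin h.
\]
Adding shows that the left side of \eqref{eq:constraint} equals $\ell\sin h\ge0$. Subtracting gives $\bo A_j=(U+V)/2$.

2. The sets $F_j$, and hence the points $\bo A_j$, go once around $\partial Q$ in counterclockwise order. At each vertex of $Q$, some $\bo r_j$ lies strictly between the normals of the two adjacent sides. Then $F_j$ reduces to that vertex, which is therefore $\bo A_j$. Thus the closed line $\bo A_0\dots\bo A_{N-1}$ skips no vertex and traces $\partial Q$. \hfill$\square$

\subsection{Approximation of convex bodies}

We can now prove \cite[Theorem 2.6]{bogosel}, with the additional inclusion $K\subset P_N$.

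\begin{thm}
\label{thm:dense}
Let $K$ be a planar convex body and let $\varepsilon>0$. For all sufficiently large $N$ there is a convex polygon $P_N\in\mathcal K_N$ with $K\subset P_N$ and $d_H(K,P_N)<\varepsilon$.
\end{thm}

\emph{Proof:} Consider the closed convex set
\[
P_N=\{x: x\cdot\bo r_j\le\sigma_K(\bo r_j)\text{ for all even } j,\ 0\le j\le N-2\}\supset K.
\]
We claim that $d(\cdot,K)<\varepsilon$ on $P_N$ for all large $N$. Otherwise, by convexity, infinitely many $P_N$ contain a point $x_N$ with $d(x_N,K)=\varepsilon$. Along a subsequence, $x_N\to x$ with $d(x,K)=\varepsilon$. The directions defining $P_N$ have angular gaps at most $3h$, so every unit vector $u$ is a limit of such directions $u_N$. From $x_N\cdot u_N\le\sigma_K(u_N)$ we get $x\cdot u\le\sigma_K(u)$. Hence $x\in K$ by \eqref{eq:sep}, a contradiction.

For large $N$, the set $P_N$ is thus a bounded convex polygon with $d_H(K,P_N)<\varepsilon$. Its normals are among the directions defining it, no two of which are consecutive modulo $N$. By Lemma \ref{lem:exact}, $P_N\in\mathcal K_N$. \hfill$\square$

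\begin{rem}
The points $\bo A_j$ describing $P_N$ may be repeated or collinear, as the definition of $\mathcal K_N$ allows. To obtain $N$ genuine vertices, add a small $\delta>0$ to every $p_j$, which moves $\bo A_j$ by $\delta\bo r_j$. The new parameters are the support values of the $N$-gon $P_N+\delta R$, where $R=\{x:x\cdot\bo r_j\le1\text{ for all }j\}$. By Lemma \ref{lem:exact}, the new points are the midpoints of its $N$ sides.
\end{rem}

\section{Error bound for sampled support functions}
\label{sec:rate}

The statement of \cite[Theorem 2.6]{bogosel} is qualitative, but its proof gives a rate for the polygon obtained by sampling $\sigma_K$ in all grid directions. For completeness we derive this rate from Lemma \ref{lem:exact} and from the triangle estimate \eqref{eq:triangle}, which is the one used in \cite{bogosel}. The argument written there bounds the distance from the points of the discrete polygon to $K$. The midpoint description also supplies the other half of the Hausdorff distance.

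\begin{prop}
Let $K$ be a planar convex body, $N\ge5$ and $p_j=\sigma_K(\bo r_j)$. Then $P=\bo A_0\dots\bo A_{N-1}$ is a convex polygon in $\mathcal K_N$ and
\[
d_H(K,P)\le\eta:=\tfrac12\diam(K)\tan(h/2).
\]
\end{prop}

\emph{Proof:} The polygon $Q=\{x:x\cdot\bo r_j\le p_j\text{ for all }j\}$ contains $K$, so $\sigma_Q(\bo r_j)=p_j$ and the first part of Lemma \ref{lem:exact} applies. Therefore $P\in\mathcal K_N$. The points $\bo A_j$ lie in cyclic order on $\partial Q$, so $P$ is convex and contained in $Q$.

Write $F_j=[V_{j-1},V_j]$ with $V_j-V_{j-1}=\ell_j\bo t_j$, and choose $X_j\in K\cap F_j$. Since $\bo t_{j\pm1}\cdot\bo t_j=\cos h>0$, we have $\ell_j\le(X_{j+1}-X_{j-1})\cdot\bo t_j\le\diam(K)$. Consequently
\[
|\bo A_{j+1}-\bo A_j|\le\tfrac12(\ell_j+\ell_{j+1})\le\diam(K).
\]
Next, any $X\in F_j$ and $Y\in F_{j+1}$ satisfy
\begin{equation}
d(V_j,[X,Y])\le\tfrac12|Y-X|\tan(h/2).
\label{eq:triangle}
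\end{equation}
Indeed, let $X=V_j-a\bo t_j$ and $Y=V_j+b\bo t_{j+1}$ with $a,b\ge0$; we may assume $a+b>0$. The point $(bX+aY)/(a+b)$ is at distance $\frac{2ab}{a+b}\sin(h/2)\le\frac{a+b}2\sin(h/2)$ from $V_j$. Projecting on $\bo t_j+\bo t_{j+1}$ gives $|Y-X|\ge(a+b)\cos(h/2)$, and \eqref{eq:triangle} follows.

Apply \eqref{eq:triangle} to $[X_j,X_{j+1}]\subset K$ and to $[\bo A_j,\bo A_{j+1}]\subset P$. Every vertex of $Q$, and by convexity every point of $Q$, is then within $\eta$ of both $K$ and $P$. As $Q$ contains both sets, $d_H(K,P)\le\eta$. \hfill$\square$

\section{Conclusions}

Applied to a polygon with normals on the grid, the scheme \eqref{eq:points} returns the midpoints of its support sets. It cuts a corner only when the two sides meeting there have consecutive grid directions as normals. Using every second direction rules this out, and the density of the classes $\mathcal K_N$ reduces to the fact that a convex body is the intersection of its supporting half-planes.

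\end{document}
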